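\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tp}{^{\mathbb{T}}}
\newcommand{\gph}{{\rm gph}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An elementary proof of the locally upper Lipschitz property of KKT systems over the Ky Fan $k$-norm cone}
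\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Pan proved that, for optimization over the Ky Fan $k$-norm cone, the second-order sufficient condition and the strict Robinson constraint qualification make two perturbed KKT systems locally upper Lipschitz, and that the constraint qualification is necessary. This note gives a short proof of their full theorem from linear algebra and basic convexity. The key fact is that every tangent vector to the graph of the normal cone mapping is the initial velocity of a smooth curve in that graph, obtained by rotating a line segment. One differentiation along this curve controls the sigma term. The proof needs no formula for the derivative of the projection, no perturbation theory of singular values, and no cone reducibility or second-order regularity.

\bigskip\noindent
{\bf AMS Subject Classifications (2020): 90C31, 49J53, 15A18}
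\end{abstract}

\section{Introduction}\label{sec1}

Fix integers $1\le k\le m\le n$, and equip $\X=\R\times\R^{m\times n}$ with the inner product $\ip{(t,X)}{(\tau,Y)}=t\tau+{\rm tr}(X\tp Y)$. If $\sigma_1(X)\ge\cdots\ge\sigma_m(X)$ are the singular values of $X$, the Ky Fan $k$-norm cone is the closed convex cone
\[
 K:=\{(t,X)\in\X\ |\ \sigma_1(X)+\cdots+\sigma_k(X)\le t\}.
\]
We study the problem
\begin{equation}\label{P}
 \min_{x\in\X}\{f(x):\ h(x)=0,\ G(x)\in K\},
\end{equation}
where $f\!:\X\to\R$, $h\!:\X\to\R^p$ and $G\!:\X\to\X$ are of class $C^2$. The cases $k=m$ and $k=1$ cover nuclear norm and spectral norm regularization, respectively.

\medskip

Write $w=(x,\lambda,y)\in\X\times\R^p\times\X$ and $L(w):=f(x)+\ip{\lambda}{h(x)}+\ip{y}{G(x)}$. With $\N_K$ denoting the normal cone mapping of $K$, the Karush-Kuhn-Tucker (KKT) system is
\begin{equation}\label{KKT}
 \nabla_xL(w)=0,\qquad h(x)=0,\qquad y\in\N_K(G(x)).
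\end{equation}
Let $\mathcal{M}(x)$ be the set of pairs $(\lambda,y)$ satisfying \eqref{KKT}. A point $\bar x$ is stationary if $\mathcal{M}(\bar x)\ne\emptyset$. The strict Robinson constraint qualification (SRCQ) at $(\bar\lambda,\bar y)\in\mathcal{M}(\bar x)$ is the condition
\begin{equation}\label{SRCQ}
 \begin{pmatrix}h'(\bar x)\\ G'(\bar x)\end{pmatrix}\X
 +\begin{pmatrix}0\\ \T_K(G(\bar x))\cap\bar y^{\perp}\end{pmatrix}
 =\begin{pmatrix}\R^p\\ \X\end{pmatrix},
\end{equation}
where $\T_K$ is the contingent cone. Let $\Pi_K$ be the projection onto $K$. For a perturbation $\delta=(\delta_f,\delta_h,\delta_G)\in\X\times\R^p\times\X$, put
\[
 \widetilde\Psi(\delta,w):=
 \begin{pmatrix}
  \nabla_xL(w)-\delta_f\\ h(x)-\delta_h\\ G(x)-\delta_G-\Pi_K(G(x)-\delta_G+y)
 \end{pmatrix},
 \qquad \Psi(w):=\widetilde\Psi(0,w).
\]
The zeros of $\Psi$ are the solutions of \eqref{KKT}. The two solution mappings of interest are
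\begin{equation}\label{J}
 \J(\delta):=\{w\ |\ \Psi(w)=\delta\}
 \quad{\rm and}\quad
 \widetilde\J(\delta):=\{w\ |\ \widetilde\Psi(\delta,w)=0\}.
\end{equation}

Liu and Pan \cite[Theorem 3.1]{LP} showed that both mappings are locally upper Lipschitz at the origin under the second-order sufficient condition (SOSC) and the SRCQ, and that this property of $\J$ implies the SRCQ. The contribution of this note is a simpler proof of that theorem. Its one structural ingredient is Proposition \ref{prop}, which realizes each tangent vector to $\gph\N_K$ by a smooth curve $(z(s),y(s))$ in $\gph\N_K$. Such a curve satisfies $\ip{y(s)}{z'(s)}=0$, and the derivative of this identity is all the curvature information that the theorem requires.

\medskip

The theorem followed results for semidefinite programming by Zhang and Zhang \cite{ZZ} and by Han, Sun and Zhang \cite{HSZ}. Its original proof takes explicit formulas for the directional derivative $\Pi_K'$ and for the sigma term from Ding's thesis \cite{Ding}, and matches them block by block in several cases. Ding, Sun and Zhang \cite{DSZ} obtained a more general theorem, with a converse, by a much shorter argument. Applied to $K$, however, their argument rests on three substantial results: the $C^2$-cone reducibility of $K$ \cite{Ding}, the reduction formula for the sigma term \cite[Section 3.4.4]{BS}, and the variational formula for $\Pi_K'$ in \cite[Theorem 7.2]{BCS}. The later approach of Mohammadi, Mordukhovich and Sarabi \cite{MMS} assumes parabolic regularity, which must likewise be verified for $K$. The recent second-order theory of spectral functions \cite{MS,HKS,DSW} is built on second-order expansions of eigenvalues or singular values. The proof below neither cites nor reproves any of these results. It uses the spectral theorem for commuting symmetric matrices and the three facts of convex analysis listed in Section \ref{sec2}, and it makes no case distinction on ranks or multiplicities.

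\medskip

Several ideas are borrowed. Eliminating first the primal direction by the SOSC and then the dual direction by the SRCQ is the scheme of \cite{ZZ,HSZ,LP,DSZ}. The limiting argument that produces these directions underlies the criterion of King and Rockafellar \cite{KR} and Levy \cite{Levy}. Our proof of necessity is that of \cite{LP}, written with sequences. Lemma \ref{lemA1} combines the simultaneous diagonalization theorem of Eckart and Young \cite{EY} with the description of normal spaces to orbits used by Lewis and Sendov \cite{LS}, and Lemma \ref{lemA2} is standard; both are proved here for completeness. The closest work in method is that of Drusvyatskiy and Kempton \cite[Section 5]{DK}, who derive the Hessian of a smooth spectral function from the invariance of its gradient graph. As they point out in \cite[Remark 5.5]{DK}, their argument needs the tangent cone to the graph to be a subspace. Proposition \ref{prop} has no such requirement.

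\medskip

We end the introduction with the remaining notation.
\begin{itemize}
\item For $\bar z\in S$, the contingent cone $\T_S(\bar z)$ consists of all $u$ such that $S$ contains points $\bar z+s_ju+o(s_j)$ for some $s_j\downarrow0$. The outer second-order tangent set $\T_S^2(\bar z,u)$ consists of all $v$ such that $S$ contains points $\bar z+s_ju+\frac12s_j^2v+o(s_j^2)$ for some $s_j\downarrow0$.
\item The support function of $S$ is $\sigma(y,S):=\sup_{v\in S}\ip{y}{v}$. The negative polar of a cone $S$ is $S^\circ$, and a star marks the adjoint of a linear map.
\item $\mathbb{O}^m$ is the group of orthogonal $m\times m$ matrices. A rectangular matrix $X$ is called diagonal if $X_{ij}=0$ whenever $i\ne j$.
\end{itemize}

\section{Preliminaries}\label{sec2}

We begin with the two notions in the theorem, which have the same meaning as in \cite{LP}.

\begin{definition}\label{def-LUL}
A multifunction $\mathcal{S}$ is locally upper Lipschitz (or isolated calm) at the origin for $\bar w\in\mathcal{S}(0)$ if, for some $\kappa\ge0$ and some neighborhoods $\mathcal{U}$ of $0$ and $\mathcal{V}$ of $\bar w$,
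\[
 \|w-\bar w\|\le\kappa\|\delta\|\qquad\mbox{for all }\delta\in\mathcal{U}\mbox{ and }w\in\mathcal{S}(\delta)\cap\mathcal{V}.
\]
The case $\delta=0$ says that $\mathcal{S}(0)\cap\mathcal{V}=\{\bar w\}$.
\end{definition}

\begin{definition}\label{def-SOSC}
The SOSC holds at a stationary point $\bar x$ of \eqref{P} if
\[
 \sup_{(\lambda,y)\in\mathcal{M}(\bar x)}
 \Big\{\ip{d}{\nabla^2_{xx}L(\bar x,\lambda,y)d}-\sigma\big(y,\T_K^2(G(\bar x),G'(\bar x)d)\big)\Big\}>0
\]
for every nonzero $d$ in the critical cone
\[
 \mathcal{C}(\bar x):=\{d\in\X\ |\ h'(\bar x)d=0,\ G'(\bar x)d\in\T_K(G(\bar x)),\ f'(\bar x)d=0\}.
\]
\end{definition}

We use three textbook facts about convex sets in a Euclidean space; see \cite{RW}.
\begin{itemize}
\item[(C1)] For a nonempty closed convex set $S$, the projection $\Pi_S$ is nonexpansive, and $y\in\N_S(z)$ if and only if $z=\Pi_S(z+y)$.
\item[(C2)] For such a set and $z\in S$, the cones $\T_S(z)$ and $\N_S(z)$ are polar to each other. If $S$ is also a cone, then $\N_S(z)=S^\circ\cap z^\perp$.
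\item[(C3)] A convex cone, closed or not, is the whole space if and only if its polar is $\{0\}$.
\end{itemize}
They yield the familiar dual form of the SRCQ.

\begin{lemma}\label{dual}
Let $(\bar\lambda,\bar y)\in\mathcal{M}(\bar x)$, $\bar z:=G(\bar x)$ and $Q:=\T_{\N_K(\bar z)}(\bar y)$. The SRCQ holds at $(\bar\lambda,\bar y)$ if and only if $(\mu,\eta)=(0,0)$ is the only solution of
\begin{equation}\label{dual-sys}
 h'(\bar x)^*\mu+G'(\bar x)^*\eta=0,\qquad \eta\in Q.
\end{equation}
In that case $\mathcal{M}(\bar x)=\{(\bar\lambda,\bar y)\}$.
\end{lemma}
\begin{proof}
By (C2), the normal cone to $\N_K(\bar z)$ at $\bar y$ is $\T_K(\bar z)\cap\bar y^\perp$, and so $Q=[\T_K(\bar z)\cap\bar y^\perp]^\circ$. Hence \eqref{dual-sys} describes the polar of the left side of \eqref{SRCQ}, and (C3) gives the equivalence. For the last claim, note that $(\lambda-\bar\lambda,y-\bar y)$ solves \eqref{dual-sys} for each $(\lambda,y)\in\mathcal{M}(\bar x)$.
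\end{proof}

\section{Main results}\label{sec3}

The matrix structure of $K$ enters only through the next proposition, whose short proof is given in the Appendix.

\begin{proposition}\label{prop}
Let $(\bar z,\bar y)\in\gph\N_K$ and $(u,\eta)\in\T_{\gph\N_K}(\bar z,\bar y)$. There are $C^\infty$ curves $z,y\!:\R\to\X$ and $\varepsilon>0$ such that
\begin{itemize}
\item[(i)] $(z(0),y(0))=(\bar z,\bar y)$ and $(z'(0),y'(0))=(u,\eta)$;
\item[(ii)] $z(s)\in K$ and $y(s)\in\N_K(z(s))$ for all $s\in[0,\varepsilon]$;
\item[(iii)] if $u=0$, then $z(s)=\bar z$ for all $s$.
\end{itemize}
\end{proposition}

We can now prove the theorem of Liu and Pan. They state part (b) for $\J$ only, but the proof covers $\widetilde\J$ at no extra cost.

\begin{theorem}\label{main}
Let $\bar x$ be a stationary point of \eqref{P}, let $(\bar\lambda,\bar y)\in\mathcal{M}(\bar x)$, and put $\bar w:=(\bar x,\bar\lambda,\bar y)$.
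\begin{itemize}
\item[{\bf(a)}] Under the SOSC at $\bar x$ and the SRCQ at $(\bar\lambda,\bar y)$, both $\J$ and $\widetilde\J$ are locally upper Lipschitz at the origin for $\bar w$.
\item[{\bf(b)}] If either $\J$ or $\widetilde\J$ has this property, then $(\bar\lambda,\bar y)$ satisfies the SRCQ.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\bar z$ and $Q$ be as in Lemma \ref{dual}, and write $H:=\nabla^2_{xx}L(\bar w)$.

\medskip\noindent
{\bf(a)} If $w\in\J(\delta)$, then $\|\Psi(w)\|=\|\delta\|$. If $w\in\widetilde\J(\delta)$, then $\|\Psi(w)\|=\|\widetilde\Psi(0,w)-\widetilde\Psi(\delta,w)\|\le2\|\delta\|$ by (C1). It is therefore enough to find $\kappa\ge0$ such that
\begin{equation}\label{EB}
 \|w-\bar w\|\le\kappa\|\Psi(w)\|\qquad\mbox{for all $w$ near $\bar w$}.
\end{equation}
Suppose there is no such $\kappa$. Then there are points $w_j=(x_j,\lambda_j,y_j)\ne\bar w$ with $s_j:=\|w_j-\bar w\|\downarrow0$ and $\Psi(w_j)=o(s_j)$. Along a subsequence, $(w_j-\bar w)/s_j$ converges to a unit vector $(d,\mu,\eta)$. Dividing the first two blocks of $\Psi(w_j)$ by $s_j$ and passing to the limit gives
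\begin{equation}\label{lin}
 Hd+h'(\bar x)^*\mu+G'(\bar x)^*\eta=0,\qquad h'(\bar x)d=0.
\end{equation}
Let $r_j=o(s_j)$ be the third block. Then $G(x_j)-r_j=\Pi_K(G(x_j)+y_j)$, which by (C1) means $(G(x_j)-r_j,\,y_j+r_j)\in\gph\N_K$. Thus $(u,\eta)\in\T_{\gph\N_K}(\bar z,\bar y)$, where $u:=G'(\bar x)d$.

Take the curves $z,y$ from Proposition \ref{prop}. Since $z(s)\in K$ for $s\in[0,\varepsilon]$, Taylor's formula shows that
\begin{equation}\label{taylor}
 u\in\T_K(\bar z)\quad{\rm and}\quad z''(0)\in\T_K^2(\bar z,u).
\end{equation}
For $s\in(0,\varepsilon)$, property (ii) implies that $\tau\mapsto\ip{y(s)}{z(\tau)}$ attains its maximum over $[0,\varepsilon]$ at the interior point $\tau=s$. Hence $\ip{y(s)}{z'(s)}=0$ on $(0,\varepsilon)$. Letting $s\downarrow0$ in this identity and in its derivative, we obtain
\begin{equation}\label{key}
 \ip{\bar y}{u}=0\quad{\rm and}\quad\ip{\eta}{u}+\ip{\bar y}{z''(0)}=0.
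\end{equation}
Since $\nabla_xL(\bar w)=0$, we have $f'(\bar x)d=-\ip{\bar\lambda}{h'(\bar x)d}-\ip{\bar y}{u}=0$, and so $d\in\mathcal{C}(\bar x)$. Pairing the first equation of \eqref{lin} with $d$, and then using \eqref{key} and \eqref{taylor}, gives
\begin{equation}\label{sigma}
 \ip{d}{Hd}=-\ip{\eta}{u}=\ip{\bar y}{z''(0)}\le\sigma\big(\bar y,\T_K^2(\bar z,u)\big).
\end{equation}
By Lemma \ref{dual}, $(\bar\lambda,\bar y)$ is the only multiplier, so \eqref{sigma} and the SOSC force $d=0$.

Now $u=0$. By (ii) and (iii), $y(s)\in\N_K(\bar z)$ for $s\in[0,\varepsilon]$, whence $\eta=y'(0)\in Q$. Together with \eqref{lin}, this shows that $(\mu,\eta)$ solves \eqref{dual-sys}, and Lemma \ref{dual} gives $(\mu,\eta)=(0,0)$. This contradicts $\|(d,\mu,\eta)\|=1$ and proves \eqref{EB}.

\medskip\noindent
{\bf(b)} Let $(\mu,\eta)$ solve \eqref{dual-sys}. As $\eta\in Q$, there are $s_j\downarrow0$ and $\eta_j\to\eta$ with $\bar y+s_j\eta_j\in\N_K(\bar z)$. Set
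\[
 w_j:=\bar w+s_j(0,\mu,\eta_j),\qquad\delta_j:=\big(s_jG'(\bar x)^*(\eta_j-\eta),0,0\big).
\]
By \eqref{dual-sys} and (C1), $w_j$ belongs to both $\J(\delta_j)$ and $\widetilde\J(\delta_j)$. Either hypothesis thus gives $\|(\mu,\eta_j)\|\le\kappa\|G'(\bar x)^*(\eta_j-\eta)\|$ for some $\kappa$ and all large $j$. In the limit $(\mu,\eta)=(0,0)$, and the SRCQ follows from Lemma \ref{dual}.
\end{proof}

\begin{remark}
{\bf(a)} The proof yields the local error bound \eqref{EB} directly. Part (b) also shows that the SRCQ cannot fail when only $\widetilde\J$ is assumed locally upper Lipschitz, a possibility raised in \cite[Remark 3.1(a)]{LP}. Compare the characterization at local minimizers in \cite{DSZ}.

\medskip\noindent
{\bf(b)} The inequality in \eqref{sigma} is in fact an equality. If $z_j=\bar z+s_ju+\frac12s_j^2v+o(s_j^2)$ lies in $K$ with $s_j\downarrow 0$, then dividing $\ip{y(s_j)}{z_j-z(s_j)}\le0$ by $s_j^2$ gives $\ip{\bar y}{v}\le\ip{\bar y}{z''(0)}$ in the limit. This recovers the identity $\ip{\eta}{u}=-\sigma(\bar y,\T_K^2(\bar z,u))$ of \cite[Proposition 3.1]{LP} without computing either side.
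\end{remark}

\bigskip\noindent
{\bf\large Appendix}

\medskip\noindent
We prove Proposition \ref{prop} after two lemmas. For $U\in\mathbb{O}^m$ and $V\in\mathbb{O}^n$, call the map $(t,X)\mapsto(t,UXV\tp)$ a \emph{symmetry}, and call
\[
 \D_{U,V}:=\{(t,X)\in\X\ |\ U\tp XV\mbox{ is diagonal}\}
\]
a \emph{diagonal subspace}. A symmetry is a linear isometry that maps $K$ onto $K$, so it commutes with $\Pi_K$. Let $\mathfrak{g}$ be the vector space of all linear maps $\Lambda\!:\X\to\X$ of the form
\[
 \Lambda(t,X)=(0,AX+XB),\qquad A\in\R^{m\times m}\mbox{ and }B\in\R^{n\times n}\mbox{ skew-symmetric}.
\]
For each $s\in\R$, the exponential $e^{s\Lambda}\!:(t,X)\mapsto(t,e^{sA}Xe^{sB})$ is a symmetry.

\begin{alemma}\label{lemA1}
Two points $\xi,v\in\X$ lie in a common diagonal subspace if and only if $\ip{\Lambda\xi}{v}=0$ for all $\Lambda\in\mathfrak{g}$.
\end{alemma}
\begin{proof}
Write $\xi=(t,X)$ and $v=(\tau,Y)$. Since $\ip{\Lambda\xi}{v}=\ip{A}{YX\tp}+\ip{B}{X\tp Y}$, the second condition says that $YX\tp$ and $X\tp Y$ are symmetric. This certainly holds when $U\tp XV$ and $U\tp YV$ are both diagonal.

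Conversely, let $YX\tp$ and $X\tp Y$ be symmetric; we may assume $(X,Y)\ne(0,0)$. The symmetric matrices
\[
 \begin{bmatrix}0&X\\ X\tp&0\end{bmatrix}\quad{\rm and}\quad\begin{bmatrix}0&Y\\ Y\tp&0\end{bmatrix}
\]
then commute, so they have a common eigenvector $(a,b)\in\R^m\times\R^n$ with eigenvalues $(\alpha,\beta)\ne(0,0)$:
\[
 Xb=\alpha a,\quad X\tp a=\alpha b,\quad Yb=\beta a,\quad Y\tp a=\beta b.
\]
We have $\alpha\|a\|^2=a\tp Xb=\alpha\|b\|^2$, and likewise for $\beta$, so we may scale to $\|a\|=\|b\|=1$. Orthogonal matrices $U$ and $V$ with first columns $a$ and $b$ satisfy
\[
 U\tp XV=\begin{bmatrix}\alpha&0\\0&X_1\end{bmatrix},\qquad
 U\tp YV=\begin{bmatrix}\beta&0\\0&Y_1\end{bmatrix}.
\]
If $m=1$, we are done. Otherwise $Y_1X_1\tp$ and $X_1\tp Y_1$ are again symmetric, and induction on $m$ finishes the proof.
\end{proof}

\begin{alemma}\label{lemA2}
Let $\D$ be a diagonal subspace and $\xi,v\in\D$. Then $\Pi_K(\xi)\in\D$, and there are $q\in\D$ and $\varepsilon>0$ such that $\Pi_K(\xi+sv)=\Pi_K(\xi)+sq$ for all $s\in[0,\varepsilon]$.
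\end{alemma}
\begin{proof}
After applying a symmetry, we may assume $\D=\D_{I,I}$. This is the set of points fixed by all the symmetries $X_{ij}\mapsto\theta_i\theta_jX_{ij}$ with $\theta\in\{-1,1\}^n$. These commute with $\Pi_K$, so $\Pi_K(\D)\subseteq\D$. On $\D$, therefore, $\Pi_K$ is the projection onto $K\cap\D$, and this set is described in $\D$ by the finitely many linear inequalities
\[
 \pm X_{i_1i_1}\pm\cdots\pm X_{i_ki_k}\le t,\qquad 1\le i_1<\cdots<i_k\le m.
\]
For $\zeta\in\D$, turn the inequalities that are active at $\Pi_K(\zeta)$ into equations and drop the others. On the resulting subspace of $\D$, the point $\Pi_K(\zeta)$ minimizes the distance to $\zeta$ locally, hence globally. So $\Pi_K(\zeta)$ is the orthogonal projection of $\zeta$ onto one of finitely many subspaces.

It follows that the continuous map $s\mapsto\Pi_K(\xi+sv)$ agrees at each $s$ with one of finitely many affine maps from $\R$ to $\D$. Two distinct affine maps agree for at most one $s$, so no two of them meet on $(0,\varepsilon]$ when $\varepsilon$ is small. By continuity, a single one is followed throughout $[0,\varepsilon]$.
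\end{proof}

\noindent
{\bf Proof of Proposition \ref{prop}.}
Put $\xi:=\bar z+\bar y$, so that $\Pi_K(\xi)=\bar z$. Split $u+\eta$ along the subspace $\mathfrak{g}\xi:=\{\Lambda\xi\ |\ \Lambda\in\mathfrak{g}\}$ and its orthogonal complement:
\[
 u+\eta=\Lambda\xi+v\qquad\mbox{with }\Lambda\in\mathfrak{g}\mbox{ and }v\perp\mathfrak{g}\xi.
\]
By Lemma \ref{lemA1}, $\xi$ and $v$ lie in a diagonal subspace $\D$. By Lemma \ref{lemA2}, $\bar z\in\D$, and $\Pi_K(\xi+sv)=\bar z+sq$ on an interval $[0,\varepsilon]$ for some $q\in\D$. Define
\[
 z(s):=e^{s\Lambda}(\bar z+sq),\qquad y(s):=e^{s\Lambda}\big(\bar y+s(v-q)\big).
\]
These curves are smooth and start at $(\bar z,\bar y)$, and their sum is
\[
 z(s)+y(s)=e^{s\Lambda}(\xi+sv)=\xi+s(u+\eta)+O(s^2).
\]
Since $e^{s\Lambda}$ commutes with $\Pi_K$, we have $\Pi_K(z(s)+y(s))=z(s)$ on $[0,\varepsilon]$. By (C1), this is (ii).

By hypothesis, $\gph\N_K$ contains points $(z_j,y_j)=(\bar z,\bar y)+s_j(u,\eta)+o(s_j)$ with $s_j\downarrow0$. Because $z_j=\Pi_K(z_j+y_j)$ and $\Pi_K$ is nonexpansive, for large $j$ we get
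\[
 \|z_j-z(s_j)\|\le\|z_j+y_j-z(s_j)-y(s_j)\|=o(s_j).
\]
Hence $z'(0)=u$. As $z'(0)+y'(0)=u+\eta$, also $y'(0)=\eta$, which proves (i).

Finally, $u=z'(0)=\Lambda\bar z+q$. Since $\bar z,q\in\D$, the two summands are orthogonal by Lemma \ref{lemA1}. If $u=0$, both vanish, and $z(s)=e^{s\Lambda}\bar z=\bar z$ for all $s$. This proves (iii).\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BCS} J.~F. Bonnans, R. Cominetti and A. Shapiro, Sensitivity analysis of optimization problems under second order regular constraints, \emph{Math. Oper. Res.} 23 (1998), 806--831.

\bibitem{BS} J.~F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{Ding} C. Ding, \emph{An Introduction to a Class of Matrix Optimization Problems}, PhD thesis, National University of Singapore, 2012.

\bibitem{DSW} C. Ding, E. Sarabi and S. Wang, Twice epi-differentiability of spectral functions and its applications, arXiv:2602.05357, 2026.

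\bibitem{DSZ} C. Ding, D. Sun and L. Zhang, Characterization of the robust isolated calmness for a class of conic programming problems, \emph{SIAM J. Optim.} 27 (2017), 67--90; arXiv:1601.07418.

\bibitem{DK} D. Drusvyatskiy and C. Kempton, Variational analysis of spectral functions simplified, arXiv:1506.05170, 2015.

\bibitem{EY} C. Eckart and G. Young, A principal axis transformation for non-Hermitian matrices, \emph{Bull. Amer. Math. Soc.} 45 (1939), 118--121.

\bibitem{HSZ} D. Han, D. Sun and L. Zhang, Linear rate convergence of the alternating direction method of multipliers for convex composite quadratic and semi-definite programming, arXiv:1508.02134, 2015.

\bibitem{HKS} J. He, C. Kan and W. Song, Twice epi-differentiability of orthogonally invariant matrix functions and application, arXiv:2412.09898, 2024.

\bibitem{KR} A.~J. King and R.~T. Rockafellar, Sensitivity analysis for nonsmooth generalized equations, \emph{Math. Program.} 55 (1992), 193--212.

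\bibitem{Levy} A.~B. Levy, Implicit multifunction theorems for the sensitivity analysis of variational conditions, \emph{Math. Program.} 74 (1996), 333--350.

\bibitem{LS} A.~S. Lewis and H.~S. Sendov, Nonsmooth analysis of singular values. Part I: Theory, \emph{Set-Valued Anal.} 13 (2005), 213--241.

\bibitem{LP} Y. Liu and S. Pan, Locally upper Lipschitz of the perturbed KKT systems for the Ky Fan $k$-norm matrix conic optimization problem, arXiv:1509.00681, 2015; revised version of February 20, 2016.

\bibitem{MMS} A. Mohammadi, B. Mordukhovich and E. Sarabi, Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity, arXiv:1910.06894, 2019.

\bibitem{MS} A. Mohammadi and E. Sarabi, Parabolic regularity of spectral functions, arXiv:2301.04240, 2023.

\bibitem{RW} R.~T. Rockafellar and R.~J-B Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

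\bibitem{ZZ} Y. Zhang and L. Zhang, On the upper Lipschitz property of the KKT mapping for nonlinear semidefinite optimization, \emph{Oper. Res. Lett.} 44 (2016), 474--478.

\end{thebibliography}

\end{document}
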